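# When Does a Cheap Flow Network Pay? Near-Tight Worst-Case Costs for Two-Network Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid generative policies pair a cheap flow network with an expensive diffusion denoiser. We determine, up to logarithmic factors, how many calls to each network are needed in the worst case. The target is any distribution on the ball of radius $\sqrt d$ in $\mathbb R^d$, smoothed by unit Gaussian noise. The denoiser has a fixed small $L^2$ error, and the total variation tolerance is comparable to this error. The flow network is arbitrary, except that the likelihood ratio of the true denoising paths to its own is at most $M$ with high probability, where $4\le M\le d$. Neither network is assumed smooth. We prove that a sampler needs either about $d$ denoiser calls, or about $Md$ flow calls together with about $\sqrt{Md}$ denoiser calls. Both budgets are attained, the second by a new sampler that uses short flow rollouts to decide when to call the denoiser. We also show that initialization alone cannot give this saving. On some targets, exponentially many nearly correct proposal samples and $o(d)$ denoiser calls do not remove even two percent of the proposal's error.

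## 1 Introduction

Generative robot policies must produce accurate actions quickly. A natural design lets a small network do most of the work and a large network correct it. FReD-VLA (Anonymous, 2026) follows this design. It draws an action from a flow model, adds noise, and applies a few diffusion steps. Its cost is $N_Fc_F+N_Dc_D$, where $N_F,N_D$ count calls to the two networks and $c_F,c_D$ are their prices.

The analysis of FReD-VLA gives a sufficient value of $N_D$ for a Gaussian target and an ideal denoiser. Diffusion policies, however, are used because actions are multimodal, and their denoisers are learned. That analysis also leaves the flow cost to experiment. It therefore does not tell us when a second network lowers the total cost, or how it should be used.

We answer both questions in a worst-case model that charges for both networks. Let $M$ measure the mismatch of the flow network. Fix a small denoiser error and a comparable tolerance. For bounded targets with unit smoothing, the optimal cost is

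$$\widetilde\Theta\Big(\min\big\{\,d\,c_D,\ \ Md\,c_F+\sqrt{Md}\,c_D\,\big\}\Big).$$

Up to logarithms, a hybrid pays exactly when $M$ is below both $c_D/c_F$ and $d$.

Two obstacles make the second budget hard to attain. The flow network can miss a mode during a time interval of length $1/d$, with no sign of this along its own path. Its error can also oscillate faster than we can afford to measure it. We handle the first obstacle with short rollouts and the second with a rejection step.

Our contributions in this model are as follows:

- We give a sampler that uses $\widetilde O(Md)$ flow calls and $\widetilde O(\sqrt{Md})$ denoiser calls at the same time. The flow network need not be continuous, or be the denoiser of any distribution.
- We prove that both counts are necessary, up to logarithms, for every sampler with $o(d)$ denoiser calls. This determines the whole set of achievable budgets.
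- We prove that a proposal used only through its samples can be useless, even when its density is within a factor $1\pm\alpha$ of the target's.

## 2 Related Work

### 2.1 Informed initialization

SDEdit (Meng et al., 2022) and Come-Closer-Diffuse-Faster (Chung et al., 2022) start denoising from a noised estimate. FReD-VLA obtains the estimate from a flow model. These methods use only the output of the proposal. Theorem 5 limits every method of this kind when the denoiser is learned and the target is unrestricted.

### 2.2 Query complexity with one network

About $d$ calls suffice under weak assumptions (Benton et al., 2024; Chen et al., 2026a). Xun and Price (2026) proved that about $\sqrt d$ are necessary. Wang and Zhang (2026) and Chen et al. (2026b) found the full trade-off, $\widetilde\Theta(\sqrt d+d\eta^2/\varepsilon^2)$ for score error $\eta$ and tolerance $\varepsilon$. One network thus needs about $d$ calls to reach a tolerance comparable to its own error. We show when a second, coarser network removes this barrier.

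We borrow two ideas from the last two papers. Our lower bounds use their random codebooks of doubling sizes, with a cutoff on likelihood ratios. Our rejection weight is a first-order parametrix term, like those in their correctors. They expand around a Gaussian reference, whereas we expand around the flow's own path. Rejection with randomized weights also appears in Beskos and Roberts (2005) and Chen et al. (2026a).

### 2.3 Sampling with several networks

Speculative sampling verifies drafted steps in parallel, which reduces the number of sequential rounds (De Bortoli et al., 2025). Multilevel Euler–Maruyama combines networks of increasing accuracy (Jacot, 2026). Dual-Rate Diffusion interleaves a heavy and a light network (Bartosh et al., 2026). We count every call to either network and prove matching bounds for all adaptive samplers.

## 3 Method

### 3.1 Problem formulation

Fix the task condition. Write the action chunk as $X\in\mathbb R^d$, with law $p$ and $|X|\le\sqrt d$. The goal is to sample $\pi=p*\mathcal N(0,I)$.

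Let $Y_t=tX+B_t$ for $t\in[0,1]$, where $B$ is an independent Brownian motion. Then $Y_1\sim\pi$. Let $P$ be the law of this process, $\mathcal F_t$ its filtration, and $m_t=\mathbb E[X\mid\mathcal F_t]$ the ideal denoiser. There is an $\mathcal F_t$-Brownian motion $W$ with

$$dY_t=m_t\,dt+dW_t.\tag{1}$$

Both networks use a grid of $n$ steps of length $\Delta=1/n$, where $n$ is a power of two. The letter $s$ denotes a grid time. The flow network $b(s,y)$ and the denoiser $f(s,y)$ are measurable predictions of $X$, with norm at most $\sqrt d$. A flow-matching velocity gives such a prediction by an affine change of variables. We write $b_s=b(s,Y_s)$ and $f_s=f(s,Y_s)$, and hold these values between grid times.

Let $Q$ be the path law obtained by using $b$ as the drift in (1). The instance $(p,b,f)$ is **$(M,\eta)$-admissible** if

$$\Delta\sum_s\mathbb E_P|f_s-m_s|^2\le\eta^2,\qquad P\Big(\frac{dP}{dQ}>M\Big)\le\eta^2.\tag{2}$$

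For example, suppose $\mathbb E_P\int_0^1|b_t-m_t|^2dt\le K$. Girsanov's theorem and Markov's inequality give the second condition with $\log M=(K/2+1)/\eta^2$. A flow network with bounded excess loss therefore has constant $M$.

A sampler knows $d,n,M,\eta$ and sees the instance only through adaptive calls. A budget $(N_F,N_D)$ is **achievable at tolerance $\varepsilon$** if some sampler never exceeds it and, on every admissible instance, has output law within $\varepsilon$ of $\pi$ in total variation.

### 3.2 Scouted refinement

Set

$$L=\log n,\qquad\gamma=L^2/\eta^4,\qquad A=\gamma L^2M/\eta^2.\tag{3}$$

Let $G$ be the largest power of two not exceeding $(Mn)^{-1/2}$, and put $\lambda_0=\gamma L/G$. Divide $[0,1]$ into blocks of length $G$ and start from $Y_0=0$.

On each block $[t,t']$, the sampler draws trial paths until one is accepted. It then continues from the accepted endpoint. The last block uses the drift $f$ and is always accepted.

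### 3.3 Guarded flow proposal

Write $u_s=f_s-b_s$. Evaluating $u_s$ costs one denoiser call, and the value is cached.

A **scout** of length $g\in\{\Delta,2\Delta,4\Delta,\dots,G\}$ is an independent run of $Q$ from $(s,Y_s)$ for time $g$. It costs $g/\Delta$ flow calls. It is **rough** if

$$\Big|\int_s^{s+g}(b_r-b_s)\,dr\Big|^2>g.\tag{4}$$

A trial begins with drift $b$. Before each step it runs the following guard.

1. For each $g$, launch $\mathrm{Poisson}(\Delta A/g)$ scouts.
2. For each rough scout from step 1, launch further scouts of that length until another is rough. Let $D$ be their number. Evaluate $u_s$ and raise a signal with probability $\min\{1,\gamma gD|u_s|^2/A\}$.
3. Make $\mathrm{Poisson}(\Delta\lambda_0)$ further probes. Each evaluates $u_s$ and raises a signal with probability $\min\{1,\gamma|u_s|^2/\lambda_0\}$.

Let $\tau$ be the time of the first signal, or $t'$ if there is none. From $\tau$ to the end of the block, the guard is off and the drift is $f$. Each step adds $\Delta$ times the drift and independent $\mathcal N(0,\Delta I)$ noise.

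### 3.4 Bridge correction

Evaluate $b$ along the whole trial. Let $\bar b$ be its time average and $\rho=\int_t^{t'}|b_r-\bar b|^2dr$. Define

$$v_s=\frac{Y_{t'}-Y_s}{t'-s}-b_s,\qquad\lambda_s=\gamma\Big(|b_s-\bar b|^2+\frac{1+\rho}{t'-s}\Big).\tag{5}$$

Draw independent $N_s\sim\mathrm{Poisson}(\Delta\lambda_s)$ and compute

$$\hat\xi=\sum_{t\le s<\tau}\frac{N_s}{\lambda_s}\,u_s\cdot v_s,\qquad\omega=1+\operatorname{clip}_{[-1/2,\,1/2]}(\hat\xi).\tag{6}$$

Only terms with $N_s>0$ need a denoiser call. Accept the trial with probability $2\omega/3$.

### 3.5 Theoretical analysis of the two budgets

Appendix A gives the full proof. It has three parts.

**Large errors are visible to scouts.** Suppose $m_s$ is far from $b_s$. Then some posterior mass lies far from $b_s$ in a fixed direction. By (2), the flow must sometimes follow this mass, and doing so makes a scout rough. Rough scouts are therefore frequent enough to simulate a clock of rate about $\gamma|u_s|^2$ by thinning. This clock rings before the accumulated squared error is much larger than $1/\gamma$.

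**Small errors cancel at the endpoint.** Under $P$, the path between two endpoints is a Brownian bridge, whatever the target. Given the endpoint, the weight (6) then cancels the first-order effect of the flow error. This holds however fast the error oscillates. The guard keeps the second-order remainder small.

**From errors to calls.** The martingale $m$ has expected quadratic variation at most $d$. As a result, about $MGd$ scouts are rough. There are $1/G$ blocks, and our choice of $G$ balances these counts.

**Theorem 1 (Upper bound).** *There are absolute constants $C_0,C$ with the following property. Let $0<\eta<1/2$, $2\le M\le n$ and $n\ge\gamma d$. Then the budget*

$$N_F=C(L/\eta)^C\,Mn,\qquad N_D=C(L/\eta)^C\sqrt{Mn}$$

*is achievable at tolerance $C_0\eta$. It is achieved by scouted refinement, stopped if it exhausts the budget.*

The proof uses $d$ only as a bound on squared norms. By rescaling, it covers smoothing variance $\varsigma^2$ with $d$ replaced by $d/\varsigma^2$.

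## 4 Lower Bounds and the Optimal Cost

We ask three questions. **(Q1)** Can fewer flow calls suffice? **(Q2)** Can more flow calls replace further denoiser calls? **(Q3)** Can the flow be used only for initialization?

In this section $\eta$ is a fixed small constant and $d$ is sufficiently large. The grid size $n$ is the least power of two above $d\log^3d$. Constants $c>0$ may depend on $\eta$. Appendix B contains the proofs.

### 4.1 How many calls does each network need?

**Theorem 2 (Flow calls).** *Let $4\le M\le d$. Every budget achievable at tolerance $1/3$ has $N_D\ge cd$ or $N_F\ge cMd/\log^2d$.*

**Theorem 3 (Denoiser calls).** *Let $4\le M\le d$. There is an absolute $c_0>0$ such that every budget achievable at tolerance $c_0\eta^{2/3}$ has $N_D\ge c\sqrt{Md}/\log d$, however large $N_F$ is.*

### 4.2 The optimal cost

Using the drift $f$ at all $n$ steps gives error at most $\eta$, by Girsanov's theorem and Pinsker's inequality. Together with Theorems 1–3, this proves our main result.

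**Theorem 4 (Achievable budgets).** *Fix a sufficiently small $\eta$ and a tolerance $\varepsilon\in[C_0\eta,c_0\eta^{2/3}]$. Let $4\le M\le d$. Up to factors polylogarithmic in $d$, the achievable budgets are exactly those with*

$$N_D\ge d\qquad\text{or}\qquad\big(N_F\ge Md\ \text{ and }\ N_D\ge\sqrt{Md}\,\big).$$

*The least achievable value of $N_Fc_F+N_Dc_D$ is $\widetilde\Theta\big(\min\{d\,c_D,\ Md\,c_F+\sqrt{Md}\,c_D\}\big)$.*

In the worst case there is no gradual exchange between the networks. Flow calls save nothing until there are about $Md$ of them, and further flow calls save nothing more.

### 4.3 Is initialization enough?

Now suppose the sampler receives samples from the output law $q$ of a proposal, but cannot call the proposal network. It may noise, combine and denoise these samples in any way.

**Theorem 5 (Initialization).** *Fix $\alpha\in(0,1/2]$. There is $c=c(\alpha,\eta)>0$ such that the following holds for large $d$. Consider a sampler that receives $2^{cd}$ independent samples from an unknown $q$ and makes at most $cd$ calls to $f$. There are $p,q,f$ with*

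$$(1-\alpha)p\le q\le(1+\alpha)p,\qquad\mathrm{TV}(q,p)\le\alpha/4,$$

*and with $f$ satisfying the first condition in (2), for which the output law $\nu$ obeys*

$$\mathrm{TV}(\nu,\pi)\ge0.99\,\alpha/4,\qquad W_1(\nu,\pi)\ge\alpha\sqrt d/11.$$

Adding unit noise to one proposal sample already gives error at most $\alpha/4$. Refinement thus gains almost nothing.

Calls to the proposal network change this conclusion. If $b$ is the exact denoiser of the same $q$, Lemma B.2 makes the instance $(4,\eta)$-admissible. Theorem 1 then reaches error $C_0\eta$ with $\widetilde O(d)$ flow calls and $\widetilde O(\sqrt d)$ denoiser calls.

## 5 Conclusion

We determined the worst-case cost of two-network sampling up to logarithms, for bounded targets and a fixed tolerance comparable to the denoiser error. The saving comes from calling the cheap network along the denoising path.

The results are asymptotic. The logarithmic factors are large, the errors in (2) are summed over coordinates, and we report no experiments. Initialization may still help on structured targets. We have not determined the optimal budgets when the denoiser error is polynomially smaller than the tolerance.

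## A Analysis of Scouted Refinement

We write $\lesssim$ for inequality up to an absolute constant. Expectations are under $P$ unless marked, and $\|a\|^2=\mathbb E\int_0^1|a_t|^2dt$. We may assume that $\eta$ is below a small absolute constant, so $\gamma$ is large.

### A.1 Standard facts

For finite measures let $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. For probability measures, $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$.

**(F1)** If $0\le F\le1$, then $\mu'(F)\le2\mu(F)+2H^2(\mu,\mu')$. This follows from $x'\le2x+2(\sqrt x-\sqrt{x'})^2$.

**(F2)** Let $\mu,\mu'$ be path laws on $[t,t']$ with the same start, unit noise and bounded adapted drifts. Let $\mathcal D$ be the integral of the squared drift difference up to $\sigma\wedge t'$, for a stopping time $\sigma$. Then

$$H^2(\mu,\mu')\lesssim\mathbb E_\mu\big[\min\{1,\mathcal D\}+\mathbf 1_{\sigma<t'}\big].$$

To see this, stop at $\sigma$ or when the integral reaches one. Let $\mu''$ use the second drift before stopping and the first afterwards. Girsanov's theorem gives $\mathrm{KL}(\mu\|\mu'')\le\mathbb E_\mu\min\{1,\mathcal D\}$. The laws $\mu'$ and $\mu''$ agree on paths that do not stop, and (F1) bounds the remaining mass.

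**(F3)** Let $K_t$ be continuous, adapted and increasing from zero, with $\mathbb E[K_\infty-K_t\mid\text{past at }t]\le a$ for all $t$. Then $\mathbb EK_\infty^j\le j!\,a^{j-1}\mathbb EK_\infty$. This classical energy inequality follows by induction, in conditional form, from $K_\infty^j=j\int(K_\infty-K_t)^{j-1}dK_t$.

**(F4)** For two laws of a finite sequence, $H^2$ is at most an absolute constant times the sum of the conditional $H^2$ distances of the successive terms, averaged under the first law (Jayram, 2009; Foster et al., 2024).

Orthogonality of martingale increments also gives

$$\mathbb E\int_0^1|m_t-m_{\lfloor t\rfloor}|^2dt\le\Delta d,\qquad\Delta\sum_s\mathbb E|m_{s+g}-m_s|^2\le gd.\tag{7}$$

Here $\lfloor t\rfloor$ is the preceding grid time. Note that $\Delta d\le1/\gamma$.

### A.2 Removing uncovered paths

Let $h_t=dP/dQ$ on $\mathcal F_t$, and let $\mathcal G=\{h_1\le M\}$. Let $\sigma$ be the first grid time $s$ at which

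$$h_s<\eta^2,\quad\text{or}\quad P(\mathcal G^c\mid\mathcal F_s)>\tfrac12,\quad\text{or}\quad\int_0^s|m-b|^2>8\log(M/\eta^2).$$

Set $\sigma=1$ if there is none.

The first event occurs with probability at most $\eta^2$, by change of measure at the stopping time. The second has probability at most $2\eta^2$, by the maximal inequality. For the third, $h_t^{-1/2}\exp(\frac18\int_0^t|m-b|^2)$ is a $P$-martingale of mean one. So that event meets $\mathcal G$ with probability at most $\eta^2$. Hence

$$P(\sigma<1)\le5\eta^2,\qquad\int_0^\sigma|m-b|^2\lesssim L.\tag{8}$$

For $s<\sigma$, let $m'_s=\mathbb E[X\mathbf 1_{\mathcal G}\mid\mathcal F_s]/P(\mathcal G\mid\mathcal F_s)$, held between grid times. Then $|m'_s-m_s|\le2|a_s|$, where $a_s=\mathbb E[(X-m_s)\mathbf 1_{\mathcal G^c}\mid\mathcal F_s]$. Since $(X-m_t)dt=dW_t-dB_t$, Itô's isometry and (7) give

$$\|a\|^2=\mathbb E\Big[\mathbf 1_{\mathcal G^c}\int a_t\cdot(X-m_{\lfloor t\rfloor})\,dt\Big]\le\big(2\eta+\sqrt{\Delta d}\big)\|a\|.$$

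Combining this with (2) and (7),

$$\mathbb E\int_0^\sigma\big(|f-m|^2+|f-m'|^2\big)\lesssim\eta^2.\tag{9}$$

### A.3 What the scouts detect

Let $\varphi_g$ be the probability that a scout of length $g$ from $(s,Y_s)$ is rough.

**Lemma A.1.** *If $s<\sigma$ and $s\le1-G$, then $\gamma|m'_s-b_s|^2\lesssim\max\{\lambda_0,\ \max_gA\varphi_g/g\}$.*

*Proof.* Write $m'_s-b_s=r\,e$ with $|e|=1$. Put $\Lambda=C_1L$ for a large constant $C_1$. If $r^2<8\Lambda/G$, the claim holds. Assume otherwise.

Let $P'=P(\cdot\mid\mathcal F_s,\mathcal G)$. Then $P'\le2P(\cdot\mid\mathcal F_s)$. On events determined by $Y$, also $P'\le(2M/\eta^2)\,Q(\cdot\mid\mathcal F_s)$.

The variable $\Xi=e\cdot(X-b_s)$ is at most $2\sqrt d$ and has $P'$-mean $r$. Thus $\int_{r/2}^{2\sqrt d}P'(\Xi\ge z)\,dz\ge r/2$. Some $z\in[r/2,2\sqrt d]$ therefore satisfies

$$P'(\Xi\ge z)\gtrsim\frac r{Lz}\gtrsim\frac1{L\sqrt d}.$$

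Choose a power of two $g\in[\Lambda/z^2,2\Lambda/z^2)$. It lies in $[\Delta,G]$. We have

$$g\,\Xi=e\cdot\!\int_s^{s+g}\!(b_t-b_s)\,dt+e\cdot\Big(Y_{s+g}-Y_s-\int_s^{s+g}\!b_t\,dt\Big)-e\cdot(B_{s+g}-B_s).$$

On $\{\Xi\ge z\}$ the left side is at least $\sqrt{\Lambda g}$. The second term is $\mathcal N(0,g)$ under $Q$, and the third is $\mathcal N(0,g)$ under $P$. Each exceeds $\sqrt{\Lambda g}/3$ in size with $P'$-probability at most $(4M/\eta^2)e^{-\Lambda/18}$. For large $C_1$ this is below $P'(\Xi\ge z)/4$, because $M,\eta^{-1},d\le n$.

So (4) holds with $P'$-probability $\gtrsim r/(Lz)$. It follows that $\varphi_g/g\gtrsim\eta^2rz/(ML^2)\gtrsim\gamma r^2/A$. ∎

The number of signals at time $s$ is Poisson with mean $\Delta\mu_s$, where

$$\mu_s=\min\{\lambda_0,\gamma|u_s|^2\}+\sum_g\frac{A\varphi_g}g\,\mathbb E\min\Big\{1,\frac{\gamma gD|u_s|^2}A\Big\}.$$

The count $D$ has mean $1/\varphi_g$ and is at least $1/(2\varphi_g)$ with probability at least one half. Each summand thus lies between $\frac14\min\{A\varphi_g/g,\gamma|u_s|^2\}$ and $\gamma|u_s|^2$. For $s<\sigma$, Lemma A.1 gives

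$$\gamma\min\{|u_s|^2,|m'_s-b_s|^2\}\lesssim\mu_s\lesssim L\gamma|u_s|^2.\tag{10}$$

### A.4 Error of one block

Fix a block $[t,t']$. Condition on $\mathcal F_t$ and suppose $t<\sigma$. Define

$$\kappa=\int_t^{\sigma\wedge t'}\!\big(|m-b|^2+|u|^2\big),\qquad o=\int_t^{\sigma\wedge t'}\!\big(|f-m|^2+|f-m'|^2\big),$$

$$\mathcal E=P(\sigma<t')+\mathbb Eo+\gamma^{-1/2}\,\mathbb E\kappa.$$

**Lemma A.2.** *The squared Hellinger distance between the accepted endpoint and the true endpoint $Y_{t'}$ is $\lesssim\mathcal E$.*

*Proof.* For the last block, apply (F2). For the others, adjoin the sampler's independent random seeds to the path. Under $P$, run the guard along the true path without letting it affect that path. The seeds of step $s$ enter the filtration at time $s$. Let $S$ be the law of an actual trial on the same space.

**Step 1: the residual before a signal is small.** Let $\bar u_s=u_s\mathbf 1_{s<\tau\wedge\sigma}$. Let $\tilde u_s$ be $\bar u_s$ shrunk to norm at most $|m'_s-b_s|$. Then $|\bar u_s-\tilde u_s|\le|f_s-m'_s|$. Put $\tilde\kappa=\int_t^{t'}|\tilde u|^2\le\kappa$.

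Condition on the past just before the guard acts at $s$. By (10) and $xe^{-x}\le1-e^{-x}$, the expectation of $\Delta|\tilde u_s|^2$ is at most $C/\gamma$ times the probability that $\tau=s$. Also $\Delta|\tilde u_s|^2\le4\Delta d\le4/\gamma$. The conditional expected remainder of $\tilde\kappa$ is therefore always $\lesssim1/\gamma$. By (F3),

$$\mathbb E\tilde\kappa^j\le j!\,(C/\gamma)^{j-1}\,\mathbb E\kappa.$$

Let $\xi=\int\tilde u\cdot dW$, $x=-\xi-\tilde\kappa/2$ and $\mathcal Z=e^x$. For even $j\ge4$ we have $\mathbb E\xi^j\le(Cj)^{j/2}\mathbb E\tilde\kappa^{j/2}$ (Davis, 1976). Hence $\mathbb Ex^j\le(Cj)^j\gamma^{1-j/2}\mathbb E\kappa$. Use $(e^x-1-x)^2+(e^x-1)^4\lesssim x^4\cosh4x$ and sum the power series. For large $\gamma$,

$$\mathbb E\big[(\mathcal Z-1+\xi)^2+(\mathcal Z-1)^4+\xi^4+\tilde\kappa^2\big]\lesssim\mathbb E\kappa/\gamma\le\mathcal E.\tag{11}$$

**Step 2: replace the trial law.** The law $\tilde S=\mathcal ZP$ has drift $m-\tilde u$. Up to $\sigma$, its squared drift difference from $S$ integrates to at most $2o$. For $0\le F\le1$ we have $\tilde S(F)\le2\mathbb EF+2\mathbb E(\mathcal Z-1)^4$. So (F2) and (11) give $H^2(S,\tilde S)\lesssim\mathcal E$.

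In (5)–(6), replace $b$ by $m$ from time $\sigma$ onward, and replace $u$ by $\bar u$. This changes $\omega$ only on $\{\sigma<t'\}$, which has $\tilde S$-probability $\lesssim\mathcal E$. Since $\omega\le3/2$, it suffices to study $\omega\tilde S$ with this modified weight.

**Step 3: expand the weight.** Define the bridge increment

$$\zeta_s=Y_{s+\Delta}-Y_s-\Delta\,\frac{Y_{t'}-Y_s}{t'-s}.$$

Under $P$, given the past at $s$ and $Y_{t'}$, it is centered Gaussian with covariance at most $\Delta I$. Thus $\xi'=\sum_s\tilde u_s\cdot\zeta_s$ satisfies

$$\mathbb E[\xi'\mid Y_{t'}]=0,\qquad\mathbb E\xi'^4\lesssim\mathbb E\tilde\kappa^2\lesssim\mathcal E.$$

By (1), $\Delta v_s=W_{s+\Delta}-W_s-\zeta_s+\int_s^{s+\Delta}(m-b)$. Hence $\hat\xi=\xi-\xi'+\mathcal R$, where

$$\mathcal R=\sum_s(\bar u_s-\tilde u_s)\cdot(W_{s+\Delta}-W_s-\zeta_s)+\int\bar u\cdot(m-b)+\sum_s\Big(\frac{N_s}{\lambda_s}-\Delta\Big)\bar u_s\cdot v_s.\tag{12}$$

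Let $\Phi(x)=x^2$ for $|x|\le1$ and $\Phi(x)=2|x|-1$ otherwise. This function is convex. It satisfies $\Phi(x+y)\le2\Phi(x)+2\Phi(y)$ and $\Phi(x)\le\min\{x^2,2|x|\}$.

The first term of (12) has second moment $\lesssim\mathbb Eo$. The second is $\lesssim\tilde\kappa+o$ in size, so its $\Phi$-value is $\lesssim\tilde\kappa^2+o$.

Given the path and the guard, the third term is centered, with variance $\mathcal V=\Delta\sum_s(\bar u_s\cdot v_s)^2/\lambda_s$. Write

$$v_s=\Big(\operatorname*{avg}_{[s,t']}b-b_s\Big)+\operatorname*{avg}_{[s,t']}(m-b)+\frac{W_{t'}-W_s}{t'-s}.$$

By Cauchy–Schwarz, the first two terms have squared norms at most $2\lambda_s/\gamma$ and $\kappa\lambda_s/\gamma$. Therefore

$$\mathcal V\lesssim\frac1\gamma\Big(\kappa+\kappa^2+\Delta\sum_s\frac{(\bar u_s\cdot(W_{t'}-W_s))^2}{t'-s}\Big).$$

The last term in parentheses has expectation at most $\mathbb E\kappa$. The conditional $\Phi$-moment is at most $\min\{\mathcal V,2\sqrt{\mathcal V}\}$, which is subadditive in $\mathcal V$. Use the square root on $\kappa^2/\gamma$ and the linear bound on the rest. We conclude that $\mathbb E\Phi(\mathcal R)\lesssim\mathcal E$.

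**Step 4: cancel the first-order error.** We have the identity

$$\mathcal Z\omega-1+\xi'=\mathcal R+(\mathcal Z-1+\xi)+(\mathcal Z-1)(\omega-1)+(\omega-1-\hat\xi).$$

Clipping gives

$$(\omega-1)^4\lesssim(\xi-\xi')^4+\Phi(\mathcal R),\qquad|\omega-1-\hat\xi|\le(\xi-\xi')^2+|\mathcal R|.$$

By (11), each term on the right of the identity has $\Phi$-moment $\lesssim\mathcal E$. Put $F=\mathbb E[\mathcal Z\omega\mid Y_{t'}]$. Jensen's inequality gives

$$\mathbb E(\sqrt F-1)^2\le\mathbb E\Phi(F-1)\lesssim\mathcal E.$$

Here $F$ is the endpoint density of $\omega\tilde S$ relative to the true endpoint law. By Step 2, the endpoint marginal of $\omega S$ obeys the same Hellinger bound. Rejection sampling normalizes this measure, which at most doubles its distance to a probability measure. ∎

### A.5 Proof of Theorem 1

**Accuracy.** Join the sampler's block endpoints by Brownian bridges. The resulting law can be compared with $P$ block by block. Modify it to follow $P$ on blocks that start at or after $\sigma$. By (F4), Lemma A.2, (8) and (9), its squared Hellinger distance from $P$ is $\lesssim\eta^2+\gamma^{-1/2}L\lesssim\eta^2$. Undoing the modification affects only $\{\sigma<1\}$. So the joint law of the block endpoints has total variation error $O(\eta)$.

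**Flow calls.** Each block needs at most three trials in expectation. Step 2 of the guard at most doubles the expected number of scouts. Each length $g$ thus costs at most $2A$ calls per grid step. The expected total is $\lesssim ALn$.

**Denoiser calls.** A trial makes at most $Gn$ calls. By (F1) and (F2), its expected cost under $S$ is at most twice its expected cost under $P$, plus $CGn\,\mathbb E[\kappa+o+\mathbf 1_{\sigma<t'}]$. Over blocks starting before $\sigma$, these extra terms sum to $\lesssim GnL$ in expectation. The block containing $\sigma$ and the last block add at most $2Gn$. Three costs remain, all under $P$.

*Signals.* By (8)–(10), the expected number is $\lesssim\gamma L^2$. Each costs at most $Gn$.

*Probes and weights.* Step 3 of the guard costs $\lambda_0$. A block's weight costs $\lesssim\gamma L(1+\rho)$. On blocks ending by $\sigma$, we have $\rho\le2\kappa+2\int_t^{t'}|m_r-m_t|^2dr$. The total is therefore $\lesssim\gamma L(1/G+L+Gd)$.

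*Rough scouts.* Roughness implies $\int_s^{s+g}|b_r-b_s|^2dr>1$. Apply (F1), (F2) and Markov's inequality. For $s<\sigma$,

$$\varphi_g\lesssim g|m_s-b_s|^2+\mathbb E\Big[\mathbf 1_{\sigma<s+g}+\int_s^{(s+g)\wedge\sigma}\!|m-b|^2+g|m_{s+g}-m_s|^2\ \Big|\ \mathcal F_s\Big].$$

By (7) and (8), $\sum_s(\Delta/g)\,\mathbb E[\varphi_g\mathbf 1_{s<\sigma}]\lesssim L+gd$. Summing over $g$ gives a cost $\lesssim A(L^2+Gd)$.

Since $M,d\le n$, all these costs sum to at most $N_0=C(L/\eta)^C\sqrt{Mn}$.

**A fixed budget.** Let $c_t(y)$ be the expected denoiser cost of block $t$ from state $y$. By Markov's inequality, $\sum_tc_t(Y_t)\le N_0/\eta$ with $P$-probability $1-O(\eta)$. By the accuracy bound, the same holds for the sampler.

Stop before the first block that would push this sum above $N_0/\eta$. The expected number of calls up to that point is at most $N_0/\eta$. So the sampler exceeds $N_0/\eta^2$ calls with probability $O(\eta)$. Markov's inequality also caps the flow calls at $CALn/\eta$. Enforcing both caps adds $O(\eta)$ to the error. ∎

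## B Proofs of the Lower Bounds

### B.1 Random codebooks

We use the codebook design of Wang and Zhang (2026) and Chen et al. (2026b), and prove the estimates we need.

Let $U$ be uniform on $\{\pm1\}^k$ and $R=\lfloor k/2000\rfloor$. For each level $r=1,\dots,R$, draw $2^{R+r}$ independent words from $U$, each with mass $2^{-R-r}/R$. Call the words $x_i$, their masses $\pi_i$, and the resulting probability measure $\mathcal C$. Define

$$\ell_y(x)=\prod_j(1+x_j\tanh y_j),\qquad w_i=\pi_i\ell_y(x_i),$$

$$Z=\sum_iw_i,\qquad V=\sum_iw_i(x_i-\tanh y).$$

Under the prior $(aU+\mathcal C)/(a+1)$, the observation $Y_t$ has density $(a+Z)/(a+1)$ relative to its law under $U$. The denoiser is $\tanh y+V/(a+Z)$. Given a threshold $\theta$, the superscripts $<$ and $\ge$ restrict sums to $w_i<\theta$ and $w_i\ge\theta$.

**Lemma B.1.** *For every fixed $y$ and $\theta>0$, averaging over the codebook gives*

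$$\mathbb E\#\{i:w_i\ge\theta\}\le\frac2{R\theta},\qquad\operatorname{Var}Z^<\le\frac{2\theta}R,$$

$$\mathbb E|V^<-\mathbb EV^<|^2\lesssim\theta,\qquad|\mathbb EV^<|^2\lesssim\frac1k.$$

*Proof.* Let $X^*$ have density $\ell_y$ relative to $U$. For any function $\psi$,

$$\mathbb E\sum_iw_i\psi(w_i,x_i)=\frac1R\sum_r\mathbb E\,\psi\big(2^{-R-r}\ell_y(X^*)/R,\ X^*\big).$$

The first arguments form a geometric sequence. Taking $\psi=w^{-1}\mathbf 1_{w\ge\theta}$ gives the first bound. Taking $\psi=w\mathbf 1_{w<\theta}$ gives the next two, by independence and $|x_i-\tanh y|^2\le4k$.

Finally, $\mathbb EV^<=\operatorname{Cov}(X^*,F)$, where $F$ is the fraction of levels below the threshold. Since $\operatorname{Cov}X^*\preceq I$, its squared norm is at most $\operatorname{Var}F$. Two values of $F$ differ by at most $(1+|\log_2\ell_y(x)-\log_2\ell_y(x')|)/R$. Also $\operatorname{Var}\log\ell_y(X^*)=\sum_jy_j^2\operatorname{sech}^2y_j\le k$. Thus $\operatorname{Var}F\lesssim1/k$. ∎

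**Separation.** Gaussian concentration and Hoeffding's inequality give two facts, each with failure probability $Ce^{-ck}$.

- If $x\in\{\pm1\}^k$ and $z=x+\mathcal N(0,I)$, then $|z|\le2\sqrt k$ and $z\cdot x\ge0.9k$.
- If $|z|\le2\sqrt k$, all words independent of $z$ satisfy $|z\cdot x_i|\le k/10$. The union bound is $2^{2R+2}e^{-k/800}$.

Write $\bar z$ for the projection of $z$ onto the ball of radius $2\sqrt k$.

**Hiding faint words.** For $a\ge1$, use the threshold $\theta=aw$ and define

$$\mathsf D_{a,w}(y)=\tanh y+\frac{V^\ge}{a+\mathbb EZ^<+Z^\ge}.$$

This vector lies in $[-1,1]^k$. It differs from the exact denoiser $\tanh y+V/(a+Z)$ by at most

$$\frac{|V^<|+2\sqrt k\,|Z^<-\mathbb EZ^<|}{a+Z}.$$

Under $p=(U+\mathcal C)/2$, the relative density of $Y_t$ is $(1+Z)/2$. Since $(1+Z)/(a+Z)^2\le1/a$, Lemma B.1 gives, at every time,

$$\mathbb E_{\mathcal C}\,\mathbb E_P\Big|\mathsf D_{a,w}(Y_t)-\tanh Y_t-\frac V{a+Z}\Big|^2\lesssim w+\frac1k.\tag{13}$$

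### B.2 Verifying coverage

**Lemma B.2.** *Let $p\le M_0q$ with $M_0\le d$, where $q$ is supported in the ball of radius $\sqrt d$. Let $m^q$ be the exact denoiser of $q$. Suppose $\Delta\sum_s\mathbb E_P|b_s-m^q_s|^2\lesssim\log^{-2}d$. Then $P(dP/dQ>2M_0)\lesssim\log^{-1/2}d$.*

*Proof.* Let $Q^\circ$ be the exact observation law for $q$, so $P\le M_0Q^\circ$. Put $K=\int|m^q_t-m^q_{\lfloor t\rfloor}|^2dt$. Under $Q^\circ$, its conditional expected remainder is at most $5\Delta d$. By (F3) with $j=\lceil\log d\rceil$,

$$\mathbb E_PK\le(M_0\mathbb E_{Q^\circ}K^j)^{1/j}\lesssim\Delta d\log d\le\log^{-2}d.$$

Hence $e=m^q-b$ has $\|e\|\lesssim1/\log d$. Also $\|m-m^q\|^2=2\,\mathrm{KL}(P\|Q^\circ)\le2\log d$. Under $P$,

$$\log\frac{dQ^\circ}{dQ}=\int e\cdot dW+\int e\cdot(m-m^q)+\frac12\int|e|^2.$$

Its expected absolute value is $\lesssim\log^{-1/2}d$. Apply Markov's inequality. ∎

### B.3 Proof of Theorem 2

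Take $k=d$, $p=(U+\mathcal C)/2$ and $a=M/2-1$. Set

$$f=\mathsf D_{1,w},\quad w=c\eta^2,\qquad\qquad b=\mathsf D_{a,w'},\quad w'=\log^{-2}d.$$

The law $q=(aU+\mathcal C)/(a+1)$ satisfies $p\le(M/2)q$. By (13), Markov's inequality and Lemma B.2, the instance is admissible with probability at least $0.9$.

Run the sampler with both networks replaced by $\tanh y$. This run is independent of the codebook. By Lemma B.1, it differs from the real run with probability at most

$$\frac{2N_D}{Rw}+\frac{2N_F}{Raw'}.$$

If both conclusions of the theorem fail for a small enough $c$, this is at most $0.05$.

Let $E=\{z:\max_i\bar z\cdot x_i\ge d/2\}$. By separation, the independent run lands in $E$ with probability $o(1)$, while $\mathbb E\pi(E)\ge1/2-o(1)$. Some admissible instance thus has error at least $0.35-o(1)>1/3$. ∎

### B.4 Proof of Theorem 3

**Construction.** Set

$$J=\lfloor M/2\rfloor-1,\qquad k=\lfloor\sqrt{Jd}\rfloor,\qquad l=\lfloor d/k\rfloor,\qquad\beta=8c_0\eta^{2/3}\le\tfrac14.$$

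Use $l$ groups of $k$ coordinates, and set the remaining coordinates to zero. In group $j$, draw independent codebooks $\mathcal C_{j,1},\dots,\mathcal C_{j,J}$. Define

$$q_j=(1-\beta)U+\frac\beta J\sum_a\mathcal C_{j,a},\qquad q=\bigotimes_jq_j.$$

For a label $(j,a)$, the target $p^{j,a}$ replaces the factor $q_j$ by $q_j+\beta(\mathcal C_{j,a}-U)$. Then $p^{j,a}\le(1+J)q$. Let $b$ be the exact denoiser of $q$. It does not depend on the label, and Lemma B.2 gives coverage.

Put $\Theta=J/\beta^3$. A query $y$ **exposes** a label if that codebook has a word with $w_i\in[\beta,\Theta)$. The query is **crowded** if it exposes more than

$$\Gamma=\frac{8lJ}{\beta R}+2\log_2k$$

labels. Let $f^{j,a}$ be the exact denoiser of $p^{j,a}$ at uncrowded queries that expose $(j,a)$. Elsewhere let it equal $b$.

**Accuracy.** Only group $j$ contributes error. Let $Z_a,V_a$ be the sums for $\mathcal C_{j,a}$. Let $Z^q,Z^p\ge1/2$ be the observation densities of this group relative to $U$, under $q$ and $p^{j,a}$. Write the $q$-denoiser as $\tanh y+\mu$. The two exact denoisers differ by

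$$e=\beta\,\frac{V_a-(Z_a-1)\mu}{Z^p}.$$

We average over codebooks and consider three cases.

*All words of $\mathcal C_{j,a}$ have $w_i<\beta$.* With threshold $\beta$,

$$Z^p|e|^2\lesssim\beta^2\big(|V_a^<|^2+k(Z_a^<-\mathbb EZ_a^<)^2+|\mu|^2\big).$$

To bound $\mu$, apply Lemma B.1 to all $J$ codebooks with threshold $J/\beta$. Some word reaches this threshold with probability at most $2\beta/R$, and always $|\mu|^2\le4k$. Otherwise $|\mu|\le(2\beta/J)|\sum_{a'}V_{a'}^<|$, whose second moment is $\lesssim\beta$. So $\mathbb E|\mu|^2\lesssim\beta$. This case contributes $\lesssim\beta^3+1/k$.

*Some word $i$ of $\mathcal C_{j,a}$ has $w_i\ge\Theta$.* Let $Z_{-i}$ omit this word from a density $Z$. Each denoiser is within $2\sqrt k\,Z_{-i}/Z$ of $x_i$. Since $Z^p\le(1+J)Z^q$,

$$Z^p|e|^2\le8k\big(Z^p_{-i}+(1+J)Z^q_{-i}\big).$$

Both truncated densities are independent of $x_i$ and have mean at most one. Summing over $i$ gives a contribution $\lesssim kJ/(R\Theta)\lesssim\beta^3$.

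*The query is crowded.* Generate the observation from $p^{j,a}$, jointly with the codebooks. The groups are independent. If a group's source is a word, its level is uniform and independent of its location and observation. That word therefore has $w_i\in[\beta,\Theta)$ with probability at most $(1+\log_2(\Theta/\beta))/R\le3J/(\beta R)$.

Given the source and observation, the other words are independent. Their expected number above $\beta$ is at most $2J/(\beta R)$ per group. Hence

$$\mathbb E\,2^{\#\text{exposed}}\le\exp\big(5lJ/(\beta R)\big).$$

Crowding has probability at most $k^{-2}$ and contributes at most $4/k$.

The mean squared error is thus $\lesssim\beta^3+1/k$ at every time. For small $c_0$ and large $d$, each label is admissible with probability at least $3/4$.

**Counting queries.** Consider the event that group $j$ has inner product at least $k/2$ with a word of $\mathcal C_{j,a}$. By separation, with probability $1-o(1)$ its masses under the smoothed laws of $p^{j,a}$ and $q$ differ by at least $\beta/2$. Fix codebooks for which at least half the labels are admissible and separated in this way.

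Run the sampler on the admissible instance $(q,b,b)$. Each denoiser query would receive a different answer for at most $\Gamma$ labels. For some admissible separated label, the two runs therefore differ with probability at most $2\Gamma N_D/(lJ)$. Both outputs have error at most $\beta/8$, so

$$\frac\beta2\le\frac\beta4+\frac{2\Gamma N_D}{lJ}.$$

Since $lJ\ge k/2$ and $J\ge M/6$, this gives $N_D\gtrsim\beta^2\sqrt{Md}/\log d$. ∎

### B.5 Proof of Theorem 5

Take $k=d$, $p=(U+\mathcal C)/2$ and $f=\mathsf D_{1,w}$. By (13), a small constant $w=w(\alpha,\eta)$ makes $f$ accurate except with probability $\alpha/2000$.

Pair the words within each level. Give the members of each pair opposite random signs $\epsilon_i$, independently across pairs. Set

$$q=\tfrac12U+\tfrac12\sum_i\pi_i(1+\alpha\epsilon_i)\delta_{x_i}.$$

The stated bounds on $q$ follow. The denoiser does not depend on the signs.

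**A test function.** Let $i(z)$ maximize $\bar z\cdot x_i$. Let $\operatorname{gap}(z)$ be the difference between the two largest such products. Define

$$\Psi(z)=(\epsilon_{i(z)}-\alpha)\,\operatorname{clip}_{[0,1]}\Big(\frac{\operatorname{gap}(z)-0.2d}{0.6d}\Big).$$

This function has oscillation at most two. It vanishes near ties and is $5/\sqrt d$-Lipschitz. Separation and $\sum_i\pi_i\epsilon_i=0$ give $\mathbb E\pi(\Psi)=-\alpha/2+o(1)$.

**A restricted run.** Draw at most $2^{R/4}$ proposal samples. With probability $1-o(1)$, no pair is drawn twice. On this event, the sign of each drawn word has conditional mean $\alpha$, given the drawn indices and all word locations.

Run the sampler with only the drawn words included in $V^\ge$ and $Z^\ge$. This run is independent of the locations of the undrawn words. By Lemma B.1, it differs from the real run with probability at most $2N_D/(Rw)$.

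Let $z$ be its output. If $i(z)$ is undrawn, separation gives $\Psi(z)=0$, outside an event of probability $o(1)$. If $i(z)$ is drawn, the factor $\epsilon_{i(z)}-\alpha$ has conditional mean zero. Thus $\mathbb E\Psi(z)=o(1)$, and the real output law satisfies

$$\mathbb E[\nu(\Psi)-\pi(\Psi)]\ge\frac\alpha2-\frac{4N_D}{Rw}-o(1).$$

Discarding inaccurate codebooks loses at most $\alpha/1000$. For $N_D\le cd$ with small $c$, some accurate instance has $\nu(\Psi)-\pi(\Psi)\ge0.99\,\alpha/2$. The oscillation and Lipschitz bounds on $\Psi$ give both conclusions. ∎
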